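# Affine Mechanisms Are Optimal up to a Constant for Linear Workloads with Personalized zCDP Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring the value of personalized privacy budgets requires knowing the best personalized mechanism. We determine it, up to an absolute constant in mean-squared error, for every linear workload on records in the unit ball of $\mathbb R^d$. We use zero-concentrated differential privacy (zCDP), with arbitrary public per-user budgets of at most $d$. An affine mechanism with correlated Gaussian noise, given by a semidefinite program, is within a constant factor of every mechanism. This holds at every sample size, for empirical and population targets, for streaming release, and for users who own several arbitrarily dependent records.

We then quantify the gain from personalization in this setting. With $n$ users and $m$ distinct budgets, the worst-case gain over independent uniform mechanisms on groups of users is $\Theta(\min\{m,\log n\})$. For running sums with one record per user, we give a closed formula for the optimal error, up to constants, for 99% of arrival orders. For the largest error over time, the worst-case gain over a single threshold is $\Theta((\log n/\log\log n)^2)$, and two budgets already attain it.

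## 1 Introduction

Personalized differential privacy lets each participant choose how well their data is protected [1, 18]. The resulting mechanisms are harder to design and explain than uniform ones, so it matters how much accuracy they buy.

Cyffers and Ziani [10] study this question for the mean of a bounded scalar under pure differential privacy. They compare the best affine estimator with one that drops the strictest users and gives everyone else a common budget. The ratio of mean-squared errors is at most $4$ for two budgets, and is $\Theta(\min\{m^2,\log^2 n\})$ in the worst case. They conjecture that similar conclusions hold more widely, and ask what happens under zCDP. They also identify the obstacle: beyond mean estimation, near-optimal personalized mechanisms are not known.

Their discussion points to a natural next case. Training methods such as DP-FTRL [20] release running sums of clipped gradients, with correlated noise chosen to minimize mean-squared error. A user now affects many outputs, may participate several times, and cannot influence outputs released before their arrival. One can optimize over affine mechanisms in this setting. But a nonlinear mechanism might do much better, for example by using generous users to decide what to ask strict ones.

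We show that it cannot, beyond a constant factor. We then use this to compare simple baselines against *all* personalized mechanisms.

**Summary of contributions.** All results concern zCDP, records in the Euclidean unit ball of $\mathbb R^d$, and public budgets of at most $d$.

- **Arbitrary workloads (Section 4).** The minimax mean-squared error equals the value of a semidefinite program up to an absolute constant, and an affine mechanism attains this order. To our knowledge, this is new even for equal budgets.
- **Arbitrary privacy levels (Section 5).** Independent uniform mechanisms on groups of users lose a factor $O(\min\{m,\log n\})$ on every workload. This is tight.
- **Running sums (Section 6).** With one record per user, we determine the optimal error for typical arrival orders. It is attained without knowing future budgets. For the largest error over time, we also determine the best order and the worst-case loss of a single threshold, up to constants.

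**Related Work.** For a bounded scalar mean under pure privacy, Chaudhuri, Miagkov and Courtade [7] prove that affine estimators are optimal up to a constant for every budget profile. This is the closest antecedent of our main theorem. Dong and Ge [11] treat Gaussian means. Boenisch et al. [2] personalize private gradient descent, and Li et al. [23] propose partitioning users by budget.

For uniform budgets, correlated noise is studied through the matrix mechanism [22], including with repeated participation [8]. Known optimality theorems for general workloads lose polylogarithmic factors [24, 26], require a sufficiently large dataset [14], or restrict attention to unbiased mechanisms [27]. Several of them cover data domains that we do not, such as general categorical data. For running sums, tree mechanisms are due to [6, 13], and Henzinger, Upadhyay and Upadhyay [17] give nearly tight mean-squared error bounds with a uniform budget.

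Our proof also draws on the theory of linear estimators in a *fixed* Gaussian experiment [12, 19]. It combines semidefinite duality and Gaussian rounding [25] with a correlation argument in the style of the van Trees inequality [16] and fingerprinting [4, 5]. The additional idea is that the remainder in this argument is itself a dual solution, scaled by a factor below one. It can therefore be absorbed, with no assumption on the sample size.

## 2 Preliminaries for Heterogeneous Concentrated Privacy

A dataset is a matrix $X\in\mathbb R^{N\times d}$ whose rows $x_1,\dots,x_N$ have Euclidean norm at most $1$. A public partition $G_1,\dots,G_n$ of $[N]$ assigns the records to $n$ users.

**Definition 1 (Heterogeneous zCDP, after [3]).** A mechanism $\mathcal M$ is $\boldsymbol\rho$-zCDP if
$$D_\alpha(\mathcal M(X)\,\|\,\mathcal M(X'))\le\alpha\rho_u$$
for every user $u$, every $\alpha>1$, and all $X,X'$ that differ only in rows of $G_u$. Here $D_\alpha$ is the Rényi divergence.

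Throughout, $0<\rho_u\le d$. We write
$$\varepsilon_u=\sqrt{\rho_u/d}\in(0,1],$$
and $m$ is the number of distinct budgets.

We use the following facts from [3]. The definition bounds the KL divergence by $\rho_u$. Budgets add under composition and are preserved by post-processing. A uniform budget $\rho$ gives $k^2\rho$ for groups of $k$ users. Two Gaussians with covariance $C$ and mean difference $\Delta$ have divergence $\frac\alpha2\Delta^\top C^{-1}\Delta$.

We call a matrix *short* if all its rows have norm at most $1$, and put
$$\beta(E)=\sup\{\|EF\|_F: F\text{ short}\}.$$
Replacing $F$ by $(FF^\top)^{1/2}$ shows that square $F$ suffice. For a matrix $E$ with $N$ columns, $E_u$ consists of the columns in $G_u$. "Block diagonal" always refers to the partition into users. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 3 Model

### 3.1 Linear estimation problem

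The records are publicly divided into $s$ nonempty *strata*, with incidence matrix $\Pi\in\{0,1\}^{N\times s}$. A distribution of $X$ is *admissible* if different users are independent and records in the same stratum have the same mean. Thus $\mathbb EX=\Pi\theta$ for some $\theta\in\mathbb R^{s\times d}$. The records of one user may be arbitrarily dependent.

A *workload* consists of matrices $A\in\mathbb R^{T\times N}$ and $B\in\mathbb R^{T\times s}$, together with sets $V_t\subseteq[N]$ of records visible to output $t$. Let $\mathcal L$ be the space of $T\times N$ matrices whose row $t$ is supported on $V_t$. We require $A\in\mathcal L$, and we require the law of a mechanism's $t$-th output to depend only on the records in $V_t$. Taking $V_t=[N]$ describes offline release, and increasing sets describe streaming.

**Definition 2 (Mean-squared error).**
$$\operatorname{MSE}(\mathcal M)=\sup_{\text{admissible}}\mathbb E\|\mathcal M(X)-AX-B\theta\|_F^2 .$$
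Its infimum over $\boldsymbol\rho$-zCDP mechanisms is $\operatorname{MSE}_{\rm opt}$.

Three cases illustrate the model.

- One stratum, $A=0$ and $B=1$ give mean estimation.
- One stratum per record and $B=0$ give the release of $AX$ on worst-case data. This is the objective used to design DP-FTRL noise.
- Intermediate strata allow, for example, the mean to differ between users with different budgets.

### 3.2 Best affine mechanism

Call a positive definite $N\times N$ matrix $J$ *feasible* if its diagonal blocks satisfy $\beta(J_{uu}^{1/2})\le\varepsilon_u$ for every $u$. For $L\in\mathcal L$ and feasible $J$, the *affine mechanism* is
$$\mathcal M_{L,J}(X)=L(X+Z),$$
where $Z$ has independent columns with law $\mathcal N(0,\frac2dJ^{-1})$. Define
$$\Phi=\inf_{L,J}\Big\{\beta\big((A-L)\Pi+B\big)^2+\sum_u\beta(A_u-L_u)^2+\operatorname{tr}(LJ^{-1}L^\top)\Big\}.\tag{1}$$
The three terms account for bias, sampling variance and privacy noise.

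**Claim 1.** *The mechanism $\mathcal M_{L,J}$ is $\boldsymbol\rho$-zCDP, and its error is at most twice the objective in (1).*

The proof is in Appendix A. Semidefinite duality gives $\beta(E)^2=\min\{\sum_iy_i:E^\top E\preceq\operatorname{diag}(y)\}$. With Schur complements, (1) is therefore a semidefinite program of polynomial size.

### 3.3 Threshold and tiered mechanisms

A *threshold mechanism* chooses $\tau>0$, ignores the users with $\varepsilon_u<\tau$, and gives all others the budget $d\tau^2$. This is the baseline of [10], except that any mechanism may be run on the retained data.

A *tiered mechanism* may discard users, and divides the rest into groups. Each group runs an independent mechanism on its own records, giving all members the smallest budget in the group. The release is a function of these outputs. The best error in this class is $\operatorname{MSE}_{\rm tier}$.

## 4 Limits of non-affine mechanisms

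**Theorem 1.** *For every workload, every choice of users and strata, every dimension $d$, and all budgets $0<\rho_u\le d$,*
$$10^{-6}\,\Phi\le\operatorname{MSE}_{\rm opt}\le2\Phi .$$
*The lower bound holds even if Definition 1 is weakened to $\mathrm{KL}(\mathcal M(X)\|\mathcal M(X'))\le\rho_u$.*

*Proof sketch.* The full proof is in Appendix B. Duality gives an optimal certificate, of value $v\ge\sqrt\Phi/2$, that no affine mechanism is accurate. We use its factors to define a Gaussian vector, and pass each coordinate through a sine to obtain bounded data.

We then correlate the error of an arbitrary mechanism with a test vector built from the same factors. Privacy controls the norm of this vector. The correlation equals $v$ minus a remainder, which records what the output reveals about individual users. We show that the remainder is at most $0.95$ times the value of another certificate, so optimality bounds it by $0.95v$. Hence $v\lesssim\sqrt{\operatorname{MSE}(\mathcal M)}$. ∎

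**Example 1.** For mean estimation with one record per user, (1) becomes
$$\inf_w\Big\{\Big(1-\sum_iw_i\Big)^2+\sum_iw_i^2+d\max_i\frac{w_i^2}{\rho_i}\Big\}.$$
This is the zCDP counterpart of the affine objective in [7, 10], with shrinkage allowed.

**Remark 1.** Some upper bound on the budgets is necessary. To release one scalar record with large $\rho$, affine mechanisms incur error of order $1/\rho$. The staircase mechanism [15] with pure privacy parameter $\rho$ is $\rho$-zCDP and has exponentially small error.

## 5 Limits of combining privacy levels

A fully personalized mechanism can use the same noise to protect users at different levels. A tiered mechanism cannot. Theorem 1 lets us bound the resulting gain on every workload.

**Theorem 2.** *In the setting of Theorem 1,*
$$\operatorname{MSE}_{\rm tier}\lesssim\min\{m,\,1+\log n\}\operatorname{MSE}_{\rm opt}.$$
*Conversely, for every $m$ there is an instance with $d=1$, a single query, and $n=m(2^{m+1}-2)$ users on which $\operatorname{MSE}_{\rm tier}\ge\frac m{32}\operatorname{MSE}_{\rm opt}$.*

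*Proof sketch.* Give each level its own copy of the noise of a near-optimal affine mechanism. Only the noise variance changes. Users with $\varepsilon_u<1/n$ can be dropped, and the others fit into logarithmically many groups. For the converse, we weight a sum so that one Gaussian protects all levels at once. Details are in Appendix C. ∎

## 6 Limits of thresholding for running sums

Now each user owns one record, user $t$ arrives at time $t$, and the data are worst case. The mechanism must estimate $x_1+\dots+x_t$ at each time $t$. For a probability vector $p$ on times, let
$$\operatorname{MSE}_p(\mathcal M)=\sup_X\sum_tp_t\,\mathbb E\Big\|\mathcal M_t(X)-\sum_{i\le t}x_i\Big\|^2 .$$
Write $\operatorname{MSE}_{\rm avg}$ for uniform $p$, and $\operatorname{MSE}_{\max}=\sup_p\operatorname{MSE}_p$ for the largest error over time.

Let $\nu(\tau)=|\{i:\varepsilon_i\le\tau\}|$. For integers $j\ge0$, put $K_j=\lfloor2^{-j}\nu(2^{-j})\rfloor$. This counts the batches of size $2^j$ that can be formed from users with $\varepsilon_i\le2^{-j}$. Define
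$$\Psi=\sum_{j\ge0}4^j\ln^2(1+K_j),\qquad\Psi_{\max}=\max_{j\ge0}4^j\ln^2(1+K_j).$$
Neither quantity depends on the arrival order.

**Theorem 3.** *Fix any budgets $0<\rho_i\le d$.*

1. *One streaming $\boldsymbol\rho$-zCDP mechanism, which learns each budget on arrival and does not know $n$, has $\operatorname{MSE}_{\max}\lesssim\Psi$ for every order.*
2. *For at least 99% of the $n!$ orders, every $\boldsymbol\rho$-zCDP mechanism has $\operatorname{MSE}_{\rm avg}\gtrsim\Psi$.*
3. *For every order, every $\boldsymbol\rho$-zCDP mechanism has $\operatorname{MSE}_{\max}\gtrsim\Psi_{\max}$. A streaming mechanism attains this order of error when the budgets arrive sorted.*

*The lower bounds also apply to offline mechanisms that know the order. The largest possible ratio $\Psi/\Psi_{\max}$ grows as $\Theta(\log\log n)$.*

*Proof sketch.* For the upper bound, we batch users of similar budget and run one tree counter per scale. For the lower bound, a random order contains nested sequences of batches. Each depth supplies a certificate built from the discrete Hilbert transform. These certificates are orthogonal, so their squared values add. See Appendix D. ∎

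For typical orders, tiers thus lose only a constant on running sums. A single threshold can lose much more.

**Theorem 4.** *Let $n$ be sufficiently large, and measure error by $\operatorname{MSE}_{\max}$. For all budgets $0<\rho_i\le d$ and every order, the best threshold mechanism is within a factor*
$$O\big((\ln n/\ln\ln n)^2\big)$$
*of the best $\boldsymbol\rho$-zCDP mechanism. There is a profile with two distinct budgets for which the ratio has this order, whatever the arrival order.*

The proof is in Appendix E. In particular, the constant-factor guarantee for two budgets in [10] has no analogue for running sums under zCDP.

## 7 Discussion

Theorem 1 concerns mean-squared error on Euclidean balls. It does not cover arbitrary data domains, other losses, or regression with private covariates. We treat streams fixed in advance, and the results do not by themselves give optimization guarantees. The constant is large and has not been optimized, so the theorem identifies the order of the error rather than its numerical value.

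Pure $\varepsilon$-differential privacy implies $\varepsilon^2/2$-zCDP [3], so our lower bounds transfer to it. The Gaussian upper bounds do not. A matching theory under pure privacy remains open.

## 8 Conclusion

For linear workloads on the unit ball with zCDP budgets of at most $d$, affine mechanisms are within a constant of the optimal mean-squared error. They are therefore the right reference for measuring personalization. Against this reference, independent uniform tiers lose at most a logarithmic factor. On running sums, one threshold can lose nearly $\log^2n$, even with two budgets.

## References

1. M. Alaggan, S. Gambs, A.-M. Kermarrec. Heterogeneous differential privacy. arXiv:1504.06998.
2. F. Boenisch et al. Have it your way: Individualized privacy assignment for DP-SGD. NeurIPS 2023.
3. M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
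4. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
5. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. 2023.
6. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
7. S. Chaudhuri, K. Miagkov, T. Courtade. Mean estimation under heterogeneous privacy demands. arXiv:2310.13137.
8. C. Choquette-Choo, H. B. McMahan, K. Rush, A. Thakurta. Multi-epoch matrix factorization mechanisms for private machine learning. ICML 2023.
9. T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.
10. E. Cyffers, J. Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503.
11. W. Dong, L. Ge. Tight bounds for Gaussian mean estimation under personalized differential privacy. arXiv:2601.15682.
12. D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. Ann. Statist., 1990.
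13. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
14. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
15. Q. Geng, P. Viswanath. The optimal noise-adding mechanism in differential privacy. IEEE Trans. Inf. Theory, 2016.
16. R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.
17. M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA 2023.
18. Z. Jorgensen, T. Yu, G. Cormode. Conservative or liberal? Personalized differential privacy. ICDE 2015.
19. A. Juditsky, A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist., 2018.
20. P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. ICML 2021.
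21. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.
22. C. Li, M. Hay, V. Rastogi, G. Miklau, A. McGregor. Optimizing linear counting queries under differential privacy. PODS 2010.
23. H. Li, L. Xiong, Z. Ji, X. Jiang. Partitioning-based mechanisms under personalized differential privacy. PAKDD 2017.
24. S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.
25. Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw., 1998.
26. A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC 2013.
27. A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS 2024.
28. M. Sion. On general minimax theorems. Pacific J. Math., 1958.

## Appendix A. Proof of Claim 1

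If $\Delta=X-X'$ is supported on $G_u$, then $\Delta/2$ is short. The Rényi divergence between $X+Z$ and $X'+Z$ is therefore
$$\frac{\alpha d}4\operatorname{tr}(\Delta^\top J\Delta)\le\alpha d\varepsilon_u^2=\alpha\rho_u .$$
Applying $L$ is post-processing. By independence of the users, the error equals
$$\|((A-L)\Pi+B)\theta\|_F^2+\sum_u\mathbb E\|(A_u-L_u)(X_{G_u}-\mathbb EX_{G_u})\|_F^2+2\operatorname{tr}(LJ^{-1}L^\top).$$
The matrices $\theta$ and $X_{G_u}$ are short, and centering can only reduce a second moment. This gives the claimed bound. ∎

## Appendix B. Proof of Theorem 1

The upper bound follows from Claim 1. We prove the lower bound.

### B.1 Certificates

Define three sets of matrices.

- $\mathcal K_0$ consists of the products $U_0F_0^\top$, where $\|U_0\|_F\le1$ and $F_0\in\mathbb R^{s\times s}$ is short.
- $\mathcal K_1$ consists of the products $U_1F_1^\top$, where $\|U_1\|_F\le1$ and $F_1\in\mathbb R^{N\times N}$ is short and block diagonal.
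- $\mathcal K_2$ consists of the products $U_2F_2^\top$, where $F_2\in\mathbb R^{N\times N}$ is short and block diagonal, and there are $\lambda_u\ge0$ with
$$U_2^\top U_2\preceq\bigoplus_u\lambda_uI_{G_u},\qquad\sum_u\lambda_u\varepsilon_u^2\le\tfrac14.\tag{2}$$

Each $U_a$ has $T$ rows. A *certificate* is a triple $(H_0,H_1,H_2)\in\mathcal K_0\times\mathcal K_1\times\mathcal K_2$ such that
$$(H_0\Pi^\top+H_1-H_2)_{ti}=0\quad\text{whenever }i\in V_t.\tag{3}$$
Its *value* is $\langle A,H_2\rangle+\langle B,H_0\rangle$, with the trace inner product. Certificates form a compact set containing zero. Let $v\ge0$ be the largest value.

**Lemma 1.** $\Phi\le4v^2$.

*Proof.* We use Sion's theorem [28]: infimum and maximum can be exchanged for a continuous convex–concave function on convex sets, if the maximizing set is compact.

*Convexity.* A convex combination $qUF^\top+(1-q)U'F'^\top$ equals $\tilde U\tilde F^\top$, where
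$$\tilde U=[\sqrt q\,U,\ \sqrt{1-q}\,U'],\qquad\tilde F=[\sqrt q\,F,\ \sqrt{1-q}\,F'].$$
Write $\tilde F=F''O$ with $F''=(\tilde F\tilde F^\top)^{1/2}$ and $\|O\|_{\rm op}\le1$. The combination is then $(\tilde UO^\top)F''^\top$. The matrix $F''$ is short, and is block diagonal if $F$ and $F'$ are. Hence $\mathcal K_0$ and $\mathcal K_1$ are convex.

Let $\mathcal T$ be the compact convex set of block diagonal $\Theta\succeq0$ with $\sum_u\varepsilon_u^2\max_{i\in G_u}\Theta_{ii}\le1$. Then
$$\mathcal K_2=\{H:H^\top H\preceq\Theta\text{ for some }\Theta\in\tfrac14\mathcal T\}.$$
For one inclusion, take $\Theta=F_2(\bigoplus\lambda_uI)F_2^\top$. For the other, write $H=O\Theta^{1/2}$ with $\|O\|_{\rm op}\le1$. Take $\lambda_u=\max_{i\in G_u}\Theta_{ii}$, and let $F_2$ have blocks $(\Theta_{uu}/\lambda_u)^{1/2}$, or zero if $\lambda_u=0$. Since $H\mapsto H^\top H$ is matrix convex, $\mathcal K_2$ is convex.

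*First exchange.* Put $\gamma(L)=\max_{\Theta\in\mathcal T}\|L\Theta^{1/2}\|_{\rm tr}$, where $\|\cdot\|_{\rm tr}$ is the trace norm. Consider
$$\langle(A-L)\Pi+B,H_0\rangle+\langle A-L,H_1\rangle+\langle L,H_2\rangle .$$
Its infimum over $L\in\mathcal L$ is $-\infty$ unless (3) holds. In that case it is the value of the certificate, because $A\in\mathcal L$. Maximizing over the $H_a$ first gives
$$v=\inf_{L\in\mathcal L}\Big\{\beta((A-L)\Pi+B)+\Big(\sum_u\beta(A_u-L_u)^2\Big)^{1/2}+\tfrac12\gamma(L)\Big\}.\tag{4}$$

*Second exchange.* For positive definite $W$ and $\Theta$, the choice $J=\Theta^{-1/2}(\Theta^{1/2}W\Theta^{1/2})^{1/2}\Theta^{-1/2}$ gives
$$\operatorname{tr}(WJ^{-1})+\operatorname{tr}(J\Theta)=2\operatorname{tr}\big[(\Theta^{1/2}W\Theta^{1/2})^{1/2}\big].$$
Apply this to $L^\top L+\delta I$ and $\Theta+\delta I$, let $\delta\to0$, and use Sion's theorem again:
$$\inf_{J\succ0}\Big\{\operatorname{tr}(LJ^{-1}L^\top)+\max_{\Theta\in\mathcal T}\operatorname{tr}(J\Theta)\Big\}\le2\gamma(L).$$
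Call the two summands $x$ and $y$. For a short $F$ supported on the rows $G_u$, we have $FF^\top/\varepsilon_u^2\in\mathcal T$. Hence $J/y$ is feasible, and its noise term is $xy\le(x+y)^2/4$. The infimum of the noise term over feasible $J$ is thus at most $\gamma(L)^2$. Comparing (1) with (4) proves the lemma. ∎

### B.2 A certificate bounds every mechanism

**Lemma 2.** *Every mechanism that respects the sets $V_t$ and satisfies the KL constraints has $v\le480\sqrt{\operatorname{MSE}(\mathcal M)}$.*

*Proof.* Assume the error is finite, and fix a certificate of value $v$ together with its factors.

**Step 1: the data.** Let $\omega_0\in\mathbb R^s$ and $\omega_1,\omega_2,\omega_3\in\mathbb R^N$ be independent standard Gaussian vectors. Put
$$g=\Pi F_0\omega_0+F_1\omega_1+F_2\omega_2+F_3\omega_3,$$
where the diagonal matrix $F_3$ is chosen so that $\operatorname{Var}(g_i\mid\omega_0)=2$ for all $i$. Then $\sigma_i^2=\operatorname{Var}g_i$ is at most $3$ and depends only on the stratum of $i$. Define
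$$f_i=10\,e^{\sigma_i^2/200}\sin(g_i/10).$$
As a function of $g_i$, this is bounded by $11$ and is $\kappa$-Lipschitz, with $\kappa=e^{3/200}$. Its derivative has expectation $1$.

Given $\omega_0$, different users' blocks of $f$ are independent, and coordinates in the same stratum have the same law. So $\mathbb E[f\mid\omega_0]=\Pi\mu$ for some $\mu=\mu(\omega_0)\in\mathbb R^s$. Gaussian integration by parts gives
$$\mathbb E[f\omega_2^\top]=F_2,\qquad\mathbb E[\mu\omega_0^\top]=F_0.\tag{5}$$

Take $d$ independent copies of this construction, indexed by $k$, and let column $k$ of $X$ be $f^k/(11\sqrt d)$. Given all the $\omega_0^k$, the distribution of $X$ is admissible. Let $Y=\mathcal M(X)$, with columns $Y^k$, and set
$$e^k=Af^k+B\mu^k-11\sqrt d\,Y^k .$$
Write $\bar{\mathbb E}$ for expectation followed by averaging over $k$, and suppress $k$ under this symbol. Then
$$\bar{\mathbb E}\|e\|^2\le121\operatorname{MSE}(\mathcal M).\tag{6}$$

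**Step 2: what the output reveals.** Let $\zeta_u^k$ be the restriction of $\omega_2^k$ to $G_u$, and let $\zeta_u=(\zeta_u^k)_k$. Let $\mathcal G_u$ consist of all the other Gaussian coordinates. Define
$$D_u^k=\mathbb E[\zeta_u^k\mid Y,\mathcal G_u],\qquad\Sigma_u=\bar{\mathbb E}[D_uD_u^\top].$$
We claim that
$$\operatorname{tr}\Sigma_u\le2\varepsilon_u^2,\qquad\Sigma_u\preceq\eta^2I,\qquad\text{where }\eta^2=1-e^{-2}.\tag{7}$$

Since $F_2$ is block diagonal, $\mathcal G_u$ determines the data of all other users. The KL constraint and convexity give $I(\zeta_u;Y\mid\mathcal G_u)\le\rho_u$. As $\zeta_u$ is independent of $\mathcal G_u$, also $I(\zeta_u;Y,\mathcal G_u)\le\rho_u$.

Fix any orthonormal basis $(z_a)$ of $\mathbb R^{G_u}$. The variables $\langle z_a,\zeta_u^k\rangle$ are independent standard Gaussians. Their mutual informations $I_{ak}$ with $(Y,\mathcal G_u)$ therefore sum to at most $\rho_u$. An observation carrying information $I$ about a standard Gaussian leaves mean-squared error at least $e^{-2I}$, by the Gaussian rate-distortion bound [9]. Thus
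$$\mathbb E\langle z_a,D_u^k\rangle^2\le1-e^{-2I_{ak}}\le2I_{ak}.$$
Summing over $a$ and averaging over $k$ gives the trace bound. For fixed $a$, concavity gives $z_a^\top\Sigma_uz_a\le1-e^{-2\rho_u/d}\le\eta^2$. The basis was arbitrary, so (7) follows.

**Step 3: two identities.** Let $W=U_0\omega_0+U_1\omega_1-U_2\omega_2$. Its covariance with $g$ is $H_0\Pi^\top+H_1-H_2$. By (3) and joint Gaussianity, $W_t^k$ is independent of all the records in $V_t$.

Given the Gaussian variables, the expectation of $(Af^k-11\sqrt d\,Y^k)_t$ depends only on those records. This quantity is therefore uncorrelated with $W_t^k$. By (5),
$$\bar{\mathbb E}\langle e,W\rangle=\bar{\mathbb E}\langle B\mu,W\rangle=\langle B,H_0\rangle.\tag{8}$$

Next, let $f_u$ be the restriction of $f$ to $G_u$. The vector $e^k-A_uf_u^k$ is determined by $(Y,\mathcal G_u)$, so it is uncorrelated with $\zeta_u^k-D_u^k$. Stack the $D_u$ into $D\in\mathbb R^N$, and put $C=\bigoplus_u\bar{\mathbb E}[f_uD_u^\top]$. By (5),
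$$\bar{\mathbb E}\langle e,U_2(\omega_2-D)\rangle=\sum_u\bar{\mathbb E}\langle A_uf_u,(U_2)_u(\zeta_u-D_u)\rangle=\langle A,H_2\rangle-\langle A,U_2C^\top\rangle.\tag{9}$$

Adding (8) and (9) yields
$$v-\langle A,U_2C^\top\rangle=\bar{\mathbb E}\langle e,\ U_0\omega_0+U_1\omega_1-U_2D\rangle .$$
We have $\bar{\mathbb E}\|U_0\omega_0+U_1\omega_1\|^2\le2$. By (2) and (7), $\bar{\mathbb E}\|U_2D\|^2\le\sum_u\lambda_u\operatorname{tr}\Sigma_u\le\frac12$. Cauchy–Schwarz and (6) now give
$$v-\langle A,U_2C^\top\rangle\le24\sqrt{\operatorname{MSE}(\mathcal M)}.\tag{10}$$

**Step 4: the remainder is a certificate.** Fix $i\in G_u$. Since $\mathbb E[D_u^k\mid\mathcal G_u]=0$, we may replace $f_i$ by $f_i-\mathbb E[f_i\mid\mathcal G_u]$ in the definition of $C$. This centered variable has second moment at most $\kappa^2$, because $\operatorname{Var}(g_i\mid\mathcal G_u)\le1$. Row $c_i$ of the block $C_{uu}$ therefore satisfies
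$$|\langle c_i,z\rangle|\le\kappa\|\Sigma_u^{1/2}z\|\quad\text{for all }z .$$
It follows that $c_i=\kappa\Sigma_u^{1/2}r_i$ for some $r_i$ of norm at most $1$. In matrix form, $C=\kappa F'\Sigma^{1/2}$, where $\Sigma=\bigoplus_u\Sigma_u$ and $F'$ is short and block diagonal.

Put $U'=U_2\Sigma^{1/2}/\eta$ and $H'=U'F'^\top$, so that $U_2C^\top=\kappa\eta H'$. By (2) and (7),
$$U'^\top U'\preceq\eta^{-2}\bigoplus_u\lambda_u\Sigma_u\preceq\bigoplus_u\lambda_uI,\qquad\|U'\|_F^2\le\frac1{2\eta^2}\le1 .$$
Hence $H'\in\mathcal K_1\cap\mathcal K_2$, and $(0,H',H')$ is a certificate. By maximality of $v$,
$$\langle A,U_2C^\top\rangle\le\kappa\eta\,v\le0.95\,v .$$
Substituting into (10) proves the lemma. ∎

Lemmas 1 and 2 give $\Phi\le4\cdot480^2\operatorname{MSE}(\mathcal M)\le10^6\operatorname{MSE}(\mathcal M)$. This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

**Upper bound.** Fix $L$ and a feasible $J$, with objective $\phi$ in (1). Let $P_j$ be the coordinate projection onto the records of group $j$. This group releases $L(P_jX+Z_j)$, where the $Z_j$ are independent copies of $Z$. We add the outputs.

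If the groups are the $m$ privacy levels, the mechanism is tiered. By the computation in Appendix A, its error is at most $2m\phi$.

Alternatively, discard the users with $\varepsilon_u<1/n$. Group the rest according to $2^{-j-1}<\varepsilon_u\le2^{-j}$, which gives at most $1+\log_2n$ groups. Replace each $Z_j$ by $2Z_j$. User $u$ then receives the guarantee $\rho_u/4$, which is below every budget in their group.

If $P$ projects onto the discarded records, feasibility of $J$ gives
$$\|LPX\|_F\le\|LJ^{-1/2}\|_F\sum_{u\text{ discarded}}\varepsilon_u\le\sqrt\phi .$$
The total error is thus $O((1+\log n)\phi)$. Take the infimum over $L,J$ and apply Theorem 1.

**Lower bound.** For each $l\in[m]$, take $m2^l$ users with one scalar record each and $\varepsilon_i=2^{-l}$. The query is $\sum_i\varepsilon_ix_i$, on worst-case data. Adding $\mathcal N(0,2)$ is $\boldsymbol\rho$-zCDP, so $\operatorname{MSE}_{\rm opt}\le2$.

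Given a tiered mechanism, merge groups with the same common budget. Treat discarded users as ignored members of the strictest group. Group $j\in[m]$ then has budget $4^{-j}$ and contains only users of levels $l\le j$.

For each level $l$, some group contains at least $2^l$ of its users. Select $2^{l-1}$ of these, whose query weights sum to $1/2$. Group $j$ has fewer than $2^j$ selected users. Their total weight $w_j$ is a multiple of $1/2$, and $\sum_jw_j=m/2$. Hence $\sum_jw_j^2\ge m/4$.

Give all selected users of group $j$ the same uniform sign $\xi_j$, independently across groups, and set the other records to zero. By group privacy, the two output laws of group $j$ have KL divergence at most $1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$.

This distance equals the expected absolute posterior mean of $\xi_j$. The expected posterior variance is therefore at least $1-1/\sqrt2>1/4$. The signs remain independent given the outputs, so the error is at least $\frac14\sum_jw_j^2\ge m/16$. ∎

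## Appendix D. Proof of Theorem 3

The sequence $K_j$ is nonincreasing, with $K_0=n$. Let $j^*$ be the largest index with $K_{j^*}\ge1$. Note that $4^{j^*}\lesssim\Psi_{\max}$.

### D.1 Upper bounds

We use a Gaussian version of the counter of Chan, Shi and Song [6].

**Lemma 3.** *There is an unbiased streaming estimator of running sums in $\mathbb R^d$ with mean-squared error at most $32(1+\log_2k)^2$ at every step $k\ge1$. Changing one input by a vector of norm $\Delta$ costs at most $d\Delta^2/16$ in zCDP.*

*Proof.* Divide the steps into epochs $[2^a,2^{a+1})$. In epoch $a$, measure each dyadic interval with Gaussian noise of variance $16(a+1)/d$ per coordinate. Also measure the epoch total with variance $16/d$.

An input enters $a+1$ interval measurements and one total, which gives the privacy cost. A prefix ending in epoch $a$ uses $a$ totals and at most $a+1$ intervals. Its error is at most $16a+16(a+1)^2$. ∎

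Put user $i$ in class $j$ if $2^{-j-1}<\varepsilon_i\le2^{-j}$. Whenever $2^j$ new users of class $j$ have arrived, feed their average to that class's counter. Output the sum over $j$ of $2^j$ times the current value of counter $j$. A counter with no input has value zero.

A user changes one average by at most $2^{1-j}$, at cost $d4^{-j-1}\le\rho_i$. Class $j$ completes at most $K_j$ batches, so the total noise variance is $O(\Psi)$. The number of records waiting in incomplete batches is at most
$$\sum_{j\le j^*}2^j+\nu(2^{-j^*-1})<2^{j^*+2}.$$
The squared bias is thus $O(4^{j^*})$, which proves part 1.

If the budgets are sorted, the classes arrive consecutively. Double the noise variance of every counter. When a class with at least one completed batch ends, measure the sum of its records with variance $16\cdot4^j/d$ per coordinate. Use this measurement in place of its counter from then on.

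The counter and the measurement each cost at most $\rho_i/2$. Only one counter is in use at any time, so the error is $O(4^{j^*}+\Psi_{\max})$. This proves the upper bound in part 3.

### D.2 Certificates for running sums

The error $\operatorname{MSE}_p$ corresponds to $A_{ti}=\sqrt{p_t}\,\mathbf 1\{i\le t\}$, $B=0$ and $\Pi=I$. We take $V_t=[n]$, so that the bounds cover offline mechanisms. Any $H\in\mathcal K_0\cap\mathcal K_2$ gives a certificate $(H,0,H)$. By Lemma 2, every private mechanism satisfies
$$\operatorname{MSE}_p\gtrsim\langle A,H\rangle^2.\tag{11}$$
Call a set of $w$ users a *$w$-block* if each has $\varepsilon_i\le1/w$.

**Lemma 4.** *If a $w$-block has arrived by every time in the support of $p$, then $\operatorname{MSE}_p\gtrsim w^2$.*

*Proof.* Take $H_{ti}=\sqrt{p_t}/2$ for $i$ in the block, and zero otherwise. Using the block's indicator as the only nonzero column of $F_0$ shows that $H\in\mathcal K_0$. Taking $F_2=I$ and $\lambda_i=w/4$ on the block shows that $H\in\mathcal K_2$. The value is $w/2$. ∎

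**Lemma 5.** *Let $k_1,\dots,k_r\ge3$. Suppose that we are given:*

- *pairwise disjoint sets $Q(a_1,\dots,a_l)$, for $1\le l\le r$ and $a_h\in[k_h]$, where each set at depth $l$ is a $w_l$-block;*
- *pairwise disjoint nonempty sets of times $I(a)$, one for each leaf $a=(a_1,\dots,a_r)$.*

*Suppose that at every time in $I(a)$, and for every $l$, the block $Q(a_1,\dots,a_{l-1},c)$ has arrived entirely if $c\le a_l$ and not at all if $c>a_l$. Let $p$ choose a uniform leaf $a$ and then a uniform time in $I(a)$. Then*
$$\operatorname{MSE}_p\gtrsim\sum_lw_l^2\ln^2k_l .$$

*Proof.* We use a discrete Hilbert transform, the classical witness for triangular truncation [21]. Let $\Gamma^{(k)}$ be the $k\times k$ circulant matrix with zero diagonal and entries $\Gamma_{ac}^{(k)}=\frac1k\cot\frac{\pi(a-c)}k$. It is antisymmetric, and its columns sum to zero. The classical identity
$$\sum_{q=1}^{k-1}\cot\frac{\pi q}k\,\sin\frac{2\pi jq}k=k-2j\qquad(0<j<k)$$
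shows that its operator norm is at most $1$. Pairing $q$ with $k-q$, and using $\cot x\ge1/(2x)$ for $0<x\le\pi/3$, gives
$$\frac1k\sum_{c\le a}\Gamma^{(k)}_{ac}=\frac1{k^2}\sum_{1\le q<k/2}(k-2q)\cot\frac{\pi q}k\ge\frac1{6\pi}\sum_{1\le q\le k/3}\frac1q\gtrsim\ln k.\tag{12}$$

Choose $\alpha_l\ge0$ with $\sum_l\alpha_l^2=1/4$. For $t\in I(a)$, define
$$h_t(i)=\alpha_l\Gamma^{(k_l)}_{a_lc}\quad\text{if }i\in Q(a_1,\dots,a_{l-1},c),$$
and set all other entries to zero. Put $H_{ti}=\sqrt{p_t}\,h_t(i)$.

*Membership in $\mathcal K_0$.* Let the columns of $F_0$ be the block indicators, padded with zero columns. Disjointness makes $F_0$ short. The corresponding coefficient matrix satisfies
$$\|U_0\|_F^2=\sum_l\alpha_l^2\|\Gamma^{(k_l)}\|_F^2/k_l\le\tfrac14 .$$

*Membership in $\mathcal K_2$.* For $z\in\mathbb R^n$, write $z(Q)=\sum_{i\in Q}z_i$. Then
$$\langle h_t,z\rangle=\sum_l\alpha_l\sum_c\Gamma^{(k_l)}_{a_lc}\,z(Q(a_1,\dots,a_{l-1},c)).$$
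Under $p$, the $l$-th term has mean zero given $a_1,\dots,a_{l-1}$, because the columns of $\Gamma^{(k_l)}$ sum to zero. The terms are therefore orthogonal. With $M_l=k_1\cdots k_l$, we obtain
$$\|Hz\|^2\le\sum_l\frac{\alpha_l^2}{M_l}\sum_{Q\text{ at depth }l}z(Q)^2\le\sum_i\lambda_iz_i^2,$$
where $\lambda_i=\alpha_l^2w_l/M_l$ for users in a block at depth $l$, and $\lambda_i=0$ otherwise. There are $M_lw_l$ users at depth $l$. Hence $\sum_i\lambda_i\varepsilon_i^2\le\sum_l\alpha_l^2=1/4$, and (2) holds with $F_2=I$.

By (12), $\langle A,H\rangle\gtrsim\sum_l\alpha_lw_l\ln k_l$. Choose $\alpha_l$ proportional to $w_l\ln k_l$ and apply (11). ∎

### D.3 Every order

Fix $j\le j^*$. In order of arrival, divide the users with $\varepsilon_i\le2^{-j}$ into $K_j$ blocks of size $2^j$, ignoring any left over. If $K_j\le2$, apply Lemma 4 at time $n$. Otherwise, apply Lemma 5 with $r=1$, at the times when the blocks are completed. In both cases, $\operatorname{MSE}_{\max}\gtrsim4^j\ln^2(1+K_j)$. This completes part 3.

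### D.4 A random order

Fix a $2^{j^*}$-block. By Markov's inequality, with probability at least $1-1/200$, at least half of it arrives by time $n-\lfloor n/400\rfloor$. Apply Lemma 4 with $p$ uniform on the times from then on. This gives
$$\operatorname{MSE}_{\rm avg}\gtrsim4^{j^*}.\tag{13}$$

Let $\mathcal B$ be the set of integers $b\ge3$ with $n\ge2^{2^{b+2}}$. For $b\in\mathcal B$, let $j(b)$ be the largest $j$ with $K_j\ge2^{2^{b+2}}$. Put $w_b=2^{j(b)}$ and $k_b=2^{2^b}$.

The indices with $K_j<2^{32}$ contribute $O(4^{j^*})$ to $\Psi$. Those with $2^{2^{b+2}}\le K_j<2^{2^{b+3}}$ contribute $O(4^{j(b)}4^b)$. Therefore
$$\Psi\lesssim4^{j^*}+\sum_{b\in\mathcal B}w_b^2\ln^2k_b.\tag{14}$$
If $\mathcal B$ is empty, (13) suffices.

Otherwise, generate the order from independent uniform arrival points in $[0,1]$. Start with the single cell $[0,1]$. For each $b\in\mathcal B$ in increasing order, divide every current cell into $k_b$ equal parts. Reserve the first $2^{-b}$ fraction of each part, and let the rest be a new cell.

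After stage $b$ there are $M_b\le2^{2^{b+1}}$ cells of equal length, with total length at least $3/4$. Put $q_b=\frac34\,2^{2^{b+1}-b}$. In each interval reserved at stage $b$, the expected number of users with $\varepsilon_i\le1/w_b$ is at least
$$K_{j(b)}w_b\cdot\frac{3\cdot2^{-b}}{4M_b}\ge w_bq_b .$$
Each of the $M$ final cells has at least $3n/(4M)\ge q_{\max\mathcal B}$ arrivals in expectation.

A binomial variable of mean $q$ is below $q/2$ with probability at most $e^{-q/8}$. Thus all these counts are at least half their expectations, except with probability at most
$$2\sum_{b\ge3}2^{2^{b+1}}e^{-q_b/8}<\frac1{200}.$$

On this event, choose a $w_b$-block in each interval reserved at stage $b$. Let $I(a)$ be the arrival ranks of the users in final cell $a$. The reserved intervals are disjoint and each precedes its own cell, so the hypotheses of Lemma 5 hold. Moreover, its weights satisfy $p_t\le3/n$. Hence
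$$\operatorname{MSE}_{\rm avg}\ge\tfrac13\operatorname{MSE}_p\gtrsim\sum_{b\in\mathcal B}w_b^2\ln^2k_b .$$
Together with (13) and (14), this proves part 2.

### D.5 The effect of the order

Group the indices $j\le j^*$ by the value of $\lfloor\log_2\log_2(1+K_j)\rfloor$. Each group contributes $O(\Psi_{\max})$ to $\Psi$, by summing a geometric series. There are $O(\log\log n)$ groups.

Conversely, take $2^j2^{2^{h-j}}$ users with $\varepsilon_i=2^{-j}$, for each $0\le j\le h$. Then $\ln(1+K_j)\asymp2^{h-j}$, so all $h+1$ terms of $\Psi$ have order $4^h$. Since $h\asymp\log\log n$, this attains the ratio. ∎

## Appendix E. Proof of Theorem 4

**Upper bound.** Put $E=\sqrt{\Psi_{\max}}$. By Theorem 3, the optimal error is $\Omega(E^2)$. Also, $E\ge\ln(n+1)$.

Let $j$ be the least integer with $2^j\ge E/\ln\ln n$. Then $j\ge1$, $2^j\le2E/\ln\ln n$, and
$$1+K_j\le e^{E/2^j}\le\ln n .$$
Use the threshold $\tau=2^{-j}$. At most $\nu(\tau)\le2^j\ln n$ users are discarded, which bounds the bias.

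Feed $\tau x_i$ to the counter of Lemma 3 for retained users, and zero for the others. Divide its output by $\tau$. This gives every retained user the budget $d\tau^2$ and has noise variance $O(4^j\ln^2n)$. The total error is $O(E^2(\ln n/\ln\ln n)^2)$.

**Lower bound.** Let $w$ be the power of two in $[\ln n,2\ln n)$. Give $n_1=w\lceil\ln n\rceil$ users $\varepsilon_i=1/w$, and give the others $\varepsilon_i=1$. By Theorem 3, for every order the personalized error is at most a constant times
$$\Psi\lesssim\ln^2n+w^2\ln^2(1+n_1)\lesssim w^2(\ln\ln n)^2 .$$

A threshold $\tau>1/w$ ignores the $n_1$ strict users. Setting all their records to a unit vector or to its negative leaves the output law unchanged, but moves the final sum by $2n_1$. The error is then at least $n_1^2\ge w^2\ln^2n$.

A threshold $\tau\le1/w$ gives every user a budget of at most $d/w^2$. Part 3 of Theorem 3, applied to this uniform profile, gives error
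$$\Omega\big(w^2\ln^2(1+\lfloor n/w\rfloor)\big)=\Omega(w^2\ln^2n).$$
In both cases, the ratio is $\Omega((\ln n/\ln\ln n)^2)$. ∎
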